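# The Price of Permutation Symmetry in Neural Networks: One Student Neuron per Teacher Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much overparameterization the permutation symmetry of neurons forces on learning. A two-layer teacher with $r$ neurons and $d$ inputs can be represented at width $r$, and one extra neuron connects its permuted copies. Yet a learner whose output depends continuously on the target, such as gradient descent from a fixed initialization, can fit all well-separated teachers only from a much larger width $m^*$ on. At that width, some continuous learner succeeds. The threshold is $m^*=d(r-1)+1$ when $r$ is a prime power, and $(1-o(1))dr$ as $r\to\infty$.

The same threshold governs arbitrary algorithms when several runs on independent noisy data are merged by averaging weights. With $h$ spare neurons, $n$ samples and a shared random seed, the minimax probability that merging fails is exponentially small in $n$ from $m^*$ on. Below $m^*$, for prime powers $r$, it has order $(d/n)^{(h+1)/2}$. For deep tanh teachers of constant width, the necessary and sufficient width of a student layer is, up to an absolute constant, the number of teacher weights up to that layer.

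## 1. Introduction

Networks are easier to train when they are wider than the target requires (Safran & Shamir, 2018). The usual explanations analyze one algorithm and show that enough width makes it succeed (Jacot et al., 2018; Chizat & Bach, 2018). They leave open whether a better algorithm could do without the extra neurons.

Şimşek et al. (2021) approached overparameterization through symmetry. At the minimal width $r$, the global minima are $r!$ isolated points, and one more neuron joins them into a connected *expansion manifold*. By counting subspaces, they distinguished a mild regime, dominated by symmetry-induced saddles, from a vast regime, dominated by global minima. They raised the question of how much overparameterization is needed to reach a global minimum.

In this work, we ask what width the symmetry itself demands when one method must serve all teachers. Suppose two teacher neurons move around each other until they have traded places. The target function returns to where it started, but a minimal student that follows it ends with two neurons exchanged. A spare neuron can undo the exchange. Higher-dimensional families of teachers create higher-dimensional conflicts, and the last of them disappears only when the student has about as many neurons as the teacher has parameters.

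### 1.1 Main Contributions

1. We find the exact width $m^*$ at which continuous learning becomes possible (Theorem 4.1). Below it, every initialization of a tanh or sigmoid network has a teacher that gradient flow never learns (Corollary 4.2).
2. Without any continuity assumption, $m^*$ is also the exact width at which runs with a fixed seed can be merged for every teacher. With a random seed we determine the optimal failure probability, with constants independent of $d$ and $n$ (Theorem 4.3).
3. In deep tanh networks the required width grows linearly with depth, even for teachers of width two (Theorem 5.1).

### 1.2 Related Work

Neuron replication was studied by Fukumizu & Amari (2000), Brea et al. (2019) and Şimşek et al. (2021). Zimmermann et al. (2026) construct spurious minima that survive arbitrary overparameterization. These works concern one landscape at a time.

Kainen et al. (1999), Petersen et al. (2021) and Dayan et al. (2026b) exhibit discontinuities in the passage from functions to weights. Dayan et al. (2026a) construct continuous approximate selections in sufficiently large architectures. None of these results locates a width threshold.

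The closest work is that of Dym et al. (2024), who prove that point clouds cannot be ordered continuously. This is the case $m=r$ of our assignment problem. They restore continuity with *weighted frames* and bound the size of such frames. One construction sorts along about $d(r-1)$ directions and weights each order by its smallest gap. Storing one teacher copy per order would cost width of order $dr^2$. We borrow the gap weights for Theorem 4.3(c).

Lower bounds for algorithms from the Schwarz genus of configuration spaces go back to Smale (1987) and Vassiliev (1988). Our topological inputs are theorems of Babson & Kozlov (2006) and Blagojević & Ziegler (2014). The idea of applying topology to an algorithm's output *distribution* appears in work on replicability (Chase et al., 2023).

Averaging runs from a common initialization is studied by Frankle et al. (2020) and Wortsman et al. (2022). As in those works, neurons are not realigned after training; see Ainsworth et al. (2023) for that alternative.

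**Notation.** We write $|\cdot|$ for the Euclidean norm and $z_+=\max(z,0)$. Throughout, $d,r\ge2$, $m=r+h$ with $h\ge0$, $s=\lfloor r/2\rfloor$, and $q$ is the largest prime power not exceeding $r$. The space of $r$-tuples of distinct points of $\mathbb R^d$ is $\mathrm{Conf}_r$. For a finite group $\Gamma$, a *$\Gamma$-map* is a continuous equivariant map. A *free $\Gamma$-complex* is a cell complex whose cells $\Gamma$ permutes freely.

## 2. Symmetric Assignments

We first set networks aside and consider how $m$ labeled units can be shared among $r$ interchangeable ones.

**Definition 2.1.** An ***assignment*** is a non-negative $m\times r$ matrix whose columns sum to one and whose rows each have at most one non-zero entry. The set of assignments is $Y_{r,m}$.

Fixing the column supports gives a product of simplices. Thus $Y_{r,m}$ is a free $S_r$-complex of dimension $h$, where $S_r$ permutes columns. We use three known facts.

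- **(F1)** A free $\Gamma$-complex of dimension at most $h$ has a $\Gamma$-map to every non-empty $(h-1)$-connected $\Gamma$-space. One extends the map over one orbit of cells at a time.
- **(F2)** The complex $Y_{r,m}=\mathrm{Hom}(K_r,K_m)$ is homotopy equivalent to a wedge of $h$-spheres, so it is $(h-1)$-connected (Babson & Kozlov, 2006, Proposition 4.5).
- **(F3)** $\mathrm{Conf}_r$ retracts equivariantly onto a finite geometric simplicial complex $\mathcal F_r\subset\mathrm{Conf}_r$ of dimension $(d-1)(r-1)$. For a prime power $q$, there is no $S_q$-map from $\mathrm{Conf}_q$ to the unit sphere of the space of $(d-1)\times q$ matrices with zero row sums (Blagojević & Ziegler, 2014, Theorems 3.13 and 1.2).

Let $J_h$ be the join of $h+1$ copies of $S_r$. Its points are the non-negative arrays $(t_{c,\pi})_{0\le c\le h,\ \pi\in S_r}$ that sum to one and have at most one non-zero entry for each $c$. It is a free, $h$-dimensional, $(h-1)$-connected $S_r$-complex.

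**Definition 2.2.** Let $h^*$ be the least $h$ for which an $S_r$-map $\mathrm{Conf}_r\to J_h$ exists. The ***threshold width*** is $m^*=r+h^*$.

Equivalently, $h^*+1$ is the Schwarz genus of the covering $\mathrm{Conf}_r\to\mathrm{Conf}_r/S_r$.

**Lemma 2.1.** *An $S_r$-map $\mathrm{Conf}_r\to Y_{r,m}$ exists if and only if $m\ge m^*$. Moreover,*
$$(d-1)(q-1)\le h^*\le(d-1)(r-1).$$

Hence $m^*=d(r-1)+1$ for prime powers $r$. Since $q/r\to1$, we have $m^*\sim dr$ as $r\to\infty$, uniformly in $d$.

**Definition 2.3.** A compact space $K$ with an action of a subgroup $\Gamma\le S_r$ is ***obstructing*** if it has no $\Gamma$-map to $Y_{r,m}$.

**Lemma 2.2.** *Let $K$ be obstructing, and let $p:K\to[0,1]^{m\times r}$ be a $\Gamma$-map with row sums at most one. At some point of $K$, some column of $p$ has all entries at most $1/2$.*

*Proof.* Otherwise, normalizing the columns of $(p_{ij}-1/2)_+$ gives a $\Gamma$-map to $Y_{r,m}$. ∎

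## 3. Foundations: Students and Assignments in 2-Layer Networks

Let $\sigma$ be real-analytic and non-polynomial, with bounded derivative. Examples are tanh, sigmoid, softplus, GELU and SiLU. For $\theta=(W,a)$, where $W$ has rows $w_i\in\mathbb R^d$, put
$$f(x|\theta)=\sum_i a_i\sigma(w_i\cdot x),\qquad \mathcal L(\theta|\theta_*)=\mathbb E_{x\sim N(0,I_d)}\big(f(x|\theta)-f(x|\theta_*)\big)^2 .$$

**Definition 3.1.** The class $\mathcal T$ of ***well-separated teachers*** consists of the $r$-neuron points $\theta_*$ with
$$\kappa^{-1}\le|a_j^*|\le\kappa,\qquad |w_j^*|\le\kappa,\qquad |w_j^*-w_l^*|\ge\kappa^{-1}\ \ (j\ne l),\qquad w_j^*\cdot e_1\ge\kappa^{-1}.$$

The last condition removes sign symmetries. A teacher in $\mathcal T$ is then determined by its function up to permutation (Lemma A.1). We fix any $\kappa\ge\kappa_0(r,m)$, with $\kappa_0$ from Lemma 3.3.

Students have width $m$ and norm at most $B$, for any fixed finite $B\ge\kappa\sqrt{2m}$. **For tanh and sigmoid we also allow $B=\infty$.** This matters because training can send weights to infinity at bounded loss (Martinelli et al., 2025).

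Every assignment produces a global minimum. For $Q\in Y_{r,m}$, define
$$M_{ij}=\min(1,2mQ_{ij}),\qquad N_{ij}=\frac{(2mQ_{ij}-1)_+}{\sum_l(2mQ_{lj}-1)_+},\qquad E(\theta_*,Q)=(MW^*,Na^*).$$

**Lemma 3.1.** *The student $E(\theta_*,Q)$ has zero loss. It is unchanged when one permutation acts on both arguments. On $\mathcal T\times Y_{r,m}$, its norm is at most $B$ and it is Lipschitz uniformly in $d$.*

*Proof.* If $N_{ij}>0$, row $i$ of $M$ is the $j$-th unit vector. The columns of $N$ sum to one, so
$$N^\top\sigma(Mz)=\sigma(z)\qquad\text{for all }z\in\mathbb R^r.\tag{1}$$
This gives zero loss. The denominators in $N$ are at least $m$, and the other claims follow from the formulas. ∎

Conversely, a student of small loss must assign its neurons to those of the teacher. Let $\chi$ equal $1$ on $[0,1/(4\kappa)]$, vanish on $[1/(2\kappa),\infty)$, and be linear in between. Define the ***marks***
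$$\chi_{ij}(\theta,\theta_*)=\chi\big(\min_\pm|w_i\mp w_j^*|\big).$$
The $2r$ points $\pm w_j^*$ are $\kappa^{-1}$-separated, so $\sum_j\chi_{ij}\le1$.

**Lemma 3.2.** *For each $k\ge1$ there is $\varepsilon_k>0$, independent of $d$, with the following property. Let $\theta_*\in\mathcal T$, and suppose that $\mathcal L(\cdot|\theta_*)\le\varepsilon_k$ on the convex hull of students $\theta^1,\dots,\theta^k$. Then for every $j$ there is an $i$ with*
$$\chi_{ij}(\theta^1,\theta_*)=\dots=\chi_{ij}(\theta^k,\theta_*)=1.$$

**Lemma 3.3.** *There is $\kappa_0(r,m)\ge\sqrt{2r}$ such that the following holds for $\kappa\ge\kappa_0$.*

*(a) If $d>m$, then $\mathcal T$ contains a unit sphere of dimension $d-r$ whose great $(h+1)$-spheres are all obstructing. Its teachers have orthonormal incoming weights and unit outgoing weights.*

*(b) If $d\le m<m^*$, then $\mathcal T$ contains an obstructing finite simplicial complex. When $h<(d-1)(q-1)$, it can be chosen of dimension $h+1$.*

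## 4. The Width Threshold in Overparameterized Networks

### 4.1 Continuous learners

**Definition 4.1.** A ***continuous learner*** is a continuous map from teachers to student parameters that depends only on the function $f(\cdot|\theta_*)$.

Examples are gradient flow for a fixed time, and any fixed number of steps of SGD, momentum or Adam once the initialization and inputs are drawn. The initialization may be pretrained or meta-learned. A hypernetwork that reads values of the target is another example.

**Theorem 4.1.** *If $m<m^*$, every continuous learner has loss greater than $\varepsilon_1$ on some teacher in $\mathcal T$. If $m\ge m^*$, some continuous learner has zero loss on all of $\mathcal T$.*

*Proof.* Let $m<m^*$ and let $A$ be a continuous learner. The matrix $p_{ij}(\theta_*)=\chi_{ij}(A(\theta_*),\theta_*)$ is continuous and equivariant. By Lemmas 3.3 and 2.2, at some teacher one of its columns has no entry equal to one. By Lemma 3.2, the loss there exceeds $\varepsilon_1$.

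If $m\ge m^*$, take an $S_r$-map $Q$ from Lemma 2.1 and set $A(\theta_*)=E(\theta_*,Q(W^*))$. This map is continuous, has zero loss and is permutation-invariant. By Lemma A.1, it depends only on the function. ∎

The map $A$ is defined whenever the incoming weights are distinct. It therefore serves all irreducible teachers if permutations are their only ambiguity, as under Assumption A of Şimşek et al. (2021).

**Corollary 4.2.** *Let $\sigma$ be tanh or sigmoid, and let $m<m^*$. For every initialization there is a teacher in $\mathcal T$ on which gradient flow has loss at least $\varepsilon_1$ at all times. The constant $\varepsilon_1$ does not depend on the initialization.*

**Remark 4.1.** Perfect conditioning does not remove the obstruction. If $d\ge r$ and $h<s(d-r)+s(s-1)/2$, the teacher in Corollary 4.2 can be chosen orthonormal, with unit outgoing weights (Appendix A.3).

### 4.2 Merging independent runs

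We now drop continuity. A data set consists of $n$ independent pairs $(x,y)$, where $x\sim N(0,I_d)$ and $y=f(x|\theta_*)+\xi$ with independent noise $\xi\sim N(0,1)$. An ***algorithm*** is any measurable rule that turns a data set, a seed and private randomness into a student.

**Definition 4.2.** Run an algorithm $k$ times with the same seed, on independent data sets and with independent private randomness. The runs ***merge*** if every convex combination of their outputs has loss at most $\varepsilon$. With the seed drawn at random, independently of the data, set
$$\mathfrak p=\inf_{\text{algorithms}}\ \sup_{\theta_*\in\mathcal T}\ \mathbb P(\text{the runs do not merge}).$$

The positive constants $c,C$ below may depend on $\sigma,r,m,k,\kappa,B,\varepsilon$, but never on $d$ or $n$.

**Theorem 4.3.** *Let $k\ge1+\log_2m$, $0<\varepsilon\le\varepsilon_k$ and $n\ge d$.*

*(a) If $m<m^*$, then for every algorithm and every value of the seed, there is a teacher in $\mathcal T$ on which the runs merge with probability at most $m2^{-k}$.*

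*(b) If $m\ge m^*$, there is a deterministic algorithm whose runs merge with probability at least $1-Ce^{-cn}$ on every teacher in $\mathcal T$.*

*(c) If $h<(d-1)(q-1)$, which for prime powers $r$ means $m<m^*$, then*
$$c\Big(\frac dn\Big)^{(h+1)/2}\le\ \mathfrak p\ \le C\Big(\frac dn\Big)^{(h+1)/2}.$$

*Proof (Sketch).* Label noise makes the expected marks of any algorithm $C\sqrt n$-Lipschitz in the teacher. Lemma 2.2 then gives a teacher neuron that no student neuron follows in a majority of runs, which proves (a). Such teachers meet every obstructing family of dimension $h+1$. Measuring their neighborhood gives the lower bound in (c). For the upper bounds, we estimate the teacher up to permutation and expand the estimate with an assignment. Appendices A.4 and A.5 give the full proof. ∎

### 4.3 Width-dependent comparison of the two regimes

Take $r$ to be a prime power, so that Theorem 4.3 covers every width $m\ge r$.

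**Mildly overparameterized: $m\le d(r-1)$.** No seed works for all teachers, whatever the amount of data or computation. A random seed works with high probability once $n\gg d$, and each spare neuron gains exactly one power of $\sqrt{d/n}$. If $n/d$ stays bounded as $d\to\infty$, the failure probability does not vanish.

For $d>m$, the lower bound uses only orthonormal teachers with unit outgoing weights. A rotation-equivariant algorithm, such as SGD with isotropic initialization, behaves alike on all of them. For such an algorithm the bound holds at each of these teachers.

**Vastly overparameterized: $m>d(r-1)$.** One deterministic rule serves every teacher. Its runs fail to merge only if one of them makes an estimation error of constant size.

## 5. Multi-Layer Networks

Consider scalar-output networks $W^{(L)}\tanh(W^{(L-1)}\cdots\tanh(W^{(1)}x))$. The teacher has width $r$ in every hidden layer, and the student has widths $m_\ell\ge r$.

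Call a teacher ***regular*** if, in each hidden layer, the incoming weight vectors are non-zero and distinct up to sign, and the outgoing weight vectors are non-zero. Put
$$P_\ell=rd+(\ell-1)r^2,\qquad D_\ell=s(d-1)+(\ell-1)s(r-s).$$
Here $P_\ell$ is the number of teacher weights up to hidden layer $\ell$, and $D_\ell\ge P_\ell/6$.

**Theorem 5.1.** *(a) Suppose $m_\ell<r+D_\ell$ for some hidden layer $\ell$. There is a compact set $K$ of regular teachers such that, for every $B<\infty$ and $k\ge1$, some $\varepsilon>0$ has both of the following properties.*

- *Every continuous learner has loss greater than $\varepsilon$ somewhere on $K$.*
- *For every algorithm, seed and sample size, $k$ runs merge with probability at most $m_\ell2^{-k}$ somewhere on $K$.*

*(b) If $m_\ell\ge2r+P_\ell$ for every hidden layer, some continuous learner has zero loss on all regular teachers.*

**Application.** The subspace counts of Şimşek et al. (2021) suggest that depth can substitute for width in making global minima dominant. For the tasks considered here, depth has the opposite effect. Already for $r=2$, hidden layer $\ell$ of the student needs at least $d+\ell$ neurons.

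## 6. Conclusion & Discussion

Connecting the global minima of one teacher takes one spare neuron. Choosing among global minima consistently across all teachers takes about one neuron per teacher parameter. Between these widths, each spare neuron makes inconsistency rarer at a rate that we have determined.

The results have limits. Corollary 4.2 does not say that gradient flow fails forever on a positive fraction of initializations. The learners attaining our upper bounds are not plain gradient descent, and we make no claim about their running time. The tolerances $\varepsilon_k$ come from compactness and are not explicit. It remains open whether two runs suffice in Theorem 4.3 at all widths, what the rate is for $(d-1)(q-1)\le h<h^*$, and what the thresholds are for ReLU.

## Appendix A. Proofs

- A.1 proves Lemmas 2.1 and 3.3.
- A.2 proves Lemma 3.2.
- A.3 proves Corollary 4.2 and Remark 4.1.
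- A.4 and A.5 prove Theorem 4.3.
- A.6 proves Theorem 5.1.

Since $\sigma'$ is bounded, parameters of bounded norm satisfy
$$\|f(\cdot|\theta)-f(\cdot|\theta')\|_{L^2}\le C|\theta-\theta'|\tag{2}$$
uniformly in $d$.

### A.1 Obstructing Families

*Proof of Lemma 2.1.* By (F1) and (F2), each of $J_h$ and $Y_{r,r+h}$ has an $S_r$-map to the other. This proves the first claim. The upper bound on $h^*$ follows from (F3) and (F1).

Let $h<D:=(d-1)(q-1)$, and let $K$ be the $(h+1)$-skeleton of $\mathcal F_q$. In the barycentric subdivision of $\mathcal F_q$, let $K'$ be the subcomplex spanned by the barycenters of simplices outside $K$. It has dimension at most $D-h-2$ and may be empty. The subdivision embeds equivariantly in the join $K*K'$.

An $S_q$-map $K\to Y_{r,m}$ would thus give $S_q$-maps
$$\mathrm{Conf}_q\to\mathcal F_q\to Y_{r,m}*K'.$$
The last space is a free complex of dimension at most $D-1$. By (F1) it maps to the $(D-1)$-sphere in (F3), a contradiction. So $K$ is obstructing.

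Appending $r-q$ fixed, distinct, distant points embeds $K$ in $\mathrm{Conf}_r$, equivariantly for $S_q$. Hence $h<h^*$. ∎

*Proof of Lemma 3.3.* All outgoing weights are set to one.

(a) Choose an orthonormal basis $v_1,\dots,v_{r-1}$ of $\mathrm{span}(e_1,\dots,e_{r-1})$ with $v_j\cdot e_1=(r-1)^{-1/2}$. For each unit vector $y$ orthogonal to this span, take the incoming weights
$$(v_1+y)/\sqrt2,\quad(v_1-y)/\sqrt2,\quad v_2,\dots,v_{r-1}.$$
These teachers lie in $\mathcal T$ when $\kappa\ge\sqrt{2r}$. They form a sphere on which the transposition $(1\,2)$ acts antipodally. By (F1), $Y_{r,m}$ has a $\mathbb Z_2$-map to $S^h$. The Borsuk–Ulam theorem therefore shows that every great $(h+1)$-sphere is obstructing.

(b) The complex $\mathcal F_r$ is obstructing by Lemma 2.1 and (F3). If $h<(d-1)(q-1)$, use the skeleton $K$ above instead. Translate all incoming weights by a large multiple of $e_1$. By compactness, the resulting teachers lie in $\mathcal T$ for large $\kappa$. There are only finitely many dimensions $d\le m$. ∎

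We also need a **cohomological criterion**. Let $\Gamma=\mathbb Z_2^s$ be generated by the swaps $(2j-1\ \,2j)$, and let it act freely on a compact manifold $K$. Let $x_j\in H^1(K/\Gamma;\mathbb F_2)$ be the class of the double cover given by the $j$-th coordinate of $\Gamma$.

*If a monomial of degree greater than $h$ in the $x_j$ is non-zero, then $K$ is obstructing.* Indeed, a $\Gamma$-map would pull these classes back from the $h$-dimensional complex $Y_{r,m}/\Gamma$.

### A.2 Small Loss Forces Copies

The first lemma adapts the Taylor coefficient argument of Şimşek et al. (2021).

**Lemma A.1.** *Let the vectors $w_j$ be finitely many, non-zero and distinct up to sign.*

*(a) If $\sum_j[a_j\sigma(w_j\cdot x)+a_j'\sigma(-w_j\cdot x)]$ is constant, then $|a_j|=|a_j'|$ for all $j$.*

*(b) If $\sum_j[a_j\sigma(w_j\cdot x)+(v_j\cdot x)\sigma'(w_j\cdot x)]=0$, then all $a_j$ and $v_j$ vanish.*

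*In particular, two teachers in $\mathcal T$ with the same function differ by a permutation.*

*Proof.* For generic $u$, the numbers $\beta_j=w_j\cdot u$ have distinct, non-zero absolute values. There are infinitely many $l\ge1$ of one parity with $\sigma^{(l)}(0)\ne0$. Differentiating $l$ times along $u$ at the origin gives, respectively,
$$\sum_j\big(a_j+(-1)^la_j'\big)\beta_j^l=0,\qquad\sum_j\big(a_j+l\,(v_j\cdot u)/\beta_j\big)\beta_j^l=0.$$
If some bracket is not identically zero along this sequence, the one with the largest $|\beta_j|$ dominates as $l\to\infty$. This is impossible. Since $u$ is generic, (a) and (b) follow.

The last claim follows from (b), because all teacher weights lie in one open half-space. ∎

**Lemma A.2.** *For every $\eta>0$ there is $\varepsilon>0$, independent of $d$, such that $\theta_*\in\mathcal T$ and $\mathcal L(\theta|\theta_*)\le\varepsilon$ imply $\min_{i,\pm}|w_i\mp w_j^*|\le\eta$ for every $j$.*

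*Proof.* Using rotations that fix $e_1$, and padding with zeros, we may take $d=m+r+1$. Suppose the claim fails along a sequence indexed by $\nu$. We pass to subsequences freely.

The teachers converge to some $\theta_*\in\mathcal T$, and the student functions converge to $f(\cdot|\theta_*)$ in $L^2$. For some $j$, all student weights stay away from $\pm w_j^*$. If $B<\infty$, the students converge as well, contradicting Lemma A.1(a).

Now let $B=\infty$. We allow an additive constant, so that the sigmoid reduces to tanh. Subtract the other teacher neurons. Then $\tanh(w_j^*\cdot x)$ is an $L^2$-limit of combinations of $1$ and at most $m+r$ neurons. Each of their weights either converges to a point other than $\pm w_j^*$, or diverges with a convergent direction.

By Fubini's theorem in polar coordinates, a subsequence converges on almost every ray, in the space $\mathcal H=L^2((0,1),t^{d-1}dt)$. On a generic ray, we obtain $\tanh(\beta_*t)$, with $\beta_*>0$, as a limit of elements of
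$$V_\nu=\mathrm{span}\{1,\ \tanh(\beta_i^\nu t)\}.$$
After merging terms, the $\beta_i^\nu$ are positive, distinct and fixed in number. They converge in $[0,\infty]\setminus\{\beta_*\}$.

The monomials and the functions $t^l\tanh^{(l)}(\beta t)$, for $\beta>0$ and $l\ge0$, are linearly independent. Indeed, in a relation, the term with the largest $\beta$ and then the largest $l$ has an uncancelled pole at $t=\sqrt{-1}\,\pi/(2\beta)$.

Choose a basis of $V_\nu$ consisting of $1$ and the following functions.

1. For slopes with a common limit $\beta\in(0,\infty)$, take successive divided differences in the slope. They converge uniformly to $t^l\tanh^{(l)}(\beta t)/l!$.
2. For slopes tending to zero, take divided differences of $\tanh(\beta t)/\beta$ in $\beta^2$. They converge uniformly to non-zero multiples of $t^{2l+1}$.
3. Group the diverging slopes so that ratios have finite positive limits within groups and tend to $0$ or $\infty$ between groups. Let $b_\nu$ be one slope of a group, and put $\psi=\tanh-1$. For the rescaled slopes $\gamma=\beta_i^\nu/b_\nu$ with each common limit, take divided differences of $\psi(\gamma\tau)$ in $\gamma$. These functions $e_\nu(\tau)$ converge in $L^2((0,\infty),\tau^{d-1}d\tau)$, and their limits are linearly independent within the group. Use $b_\nu^{d/2}e_\nu(b_\nu t)$ as basis elements.

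The dilation in item 3 preserves inner products on $(0,\infty)$ and concentrates the mass at $t=0$. These elements therefore tend weakly to zero, and those of different groups are asymptotically orthogonal.

It follows that the Gram matrices of the bases converge to an invertible matrix. A convergent sequence of elements of $V_\nu$ thus has bounded coefficients. Its limit lies in the span of $1$ and the limits in items 1 and 2. That span does not contain $\tanh(\beta_*t)$, a contradiction. ∎

*Proof of Lemma 3.2.* Fix $2m(k-1)+1$ points in the simplex of convex coefficients, any $k$ of them affinely independent. Fix $j$, and apply Lemma A.2 at each of these points. Some pair $(i,\pm)$ occurs at $k$ of them.

The vector $w_i\mp w_j^*$ is an affine function of the coefficients. Its norm at every vertex is therefore at most $\eta$ times a constant depending only on $k$ and $m$. Choose $\eta$ so that this bound is at most $1/(4\kappa)$. ∎

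### A.3 Gradient Flow

*Proof of Corollary 4.2.* Take $B=\infty$. The loss is smooth, and $|\theta_t-\theta_0|^2\le t\,\mathcal L(\theta_0|\theta_*)$ along the flow. So the flow exists for all times, and $\theta_*\mapsto\theta_t$ is a continuous learner.

By Theorem 4.1, the compact sets $\{\theta_*\in\mathcal T:\mathcal L(\theta_t|\theta_*)\ge\varepsilon_1\}$ are non-empty. They decrease with $t$, so they have a common point. ∎

*Proof of Remark 4.1.* Choose orthonormal $v_1,\dots,v_{r-s}$ with $v_j\cdot e_1=(r-s)^{-1/2}$. Let $(y_1,\dots,y_s)$ range over the orthonormal frames in their orthogonal complement. Use the incoming weights $(v_j\pm y_j)/\sqrt2$ for $j\le s$, and also $v_{s+1}$ if $r$ is odd.

The quotient of this family by the swaps is an iterated projective bundle of dimension $s(d-r)+s(s-1)/2$. By the Leray–Hirsch theorem, the classes $x_j$ generate its mod 2 cohomology. Some monomial of top degree is thus non-zero, and the family is obstructing. Apply the proofs of Theorem 4.1 and Corollary 4.2 to it. ∎

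### A.4 Lower Bounds for Merging

Fix an algorithm and a value of its seed. Let $\theta$ be the output of one run, and define
$$p_{ij}(\theta_*)=\mathbb E\,\chi_{ij}(\theta,\theta_*),\qquad F=\min_j\sum_ip_{ij}^k.$$
By Lemma 3.2 and independence, the runs merge with probability at most $F$.

The matrix $p$ is equivariant and has row sums at most one. The Kullback–Leibler divergence between the data laws of two teachers is $\frac n2\|f(\cdot|\theta_*)-f(\cdot|\theta_*')\|_{L^2}^2$. By Pinsker's inequality and (2), both $p$ and $F$ are $C\sqrt n$-Lipschitz. Lemma 2.2 now gives
$$\min_KF\le m2^{-k}\le\tfrac12\qquad\text{for every obstructing }K\subset\mathcal T.\tag{3}$$
Together with Lemma 3.3, this proves Theorem 4.3(a).

For the lower bound in (c), put $D=h+1$ and $\rho=\sqrt{d/n}\le1$. We exhibit a prior on $\mathcal T$, independent of the algorithm and the seed, with
$$\mathbb P(F<3/4)\ge c\rho^D.\tag{4}$$
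Merging fails with probability at least $1/4$ wherever $F<3/4$. Averaging over the prior and the seed then proves the claim.

**Case $d\le m$.** Take the $D$-dimensional complex of Lemma 3.3(b). Choose one of its simplices uniformly, and then a uniform point of that simplex. A ball of radius $\delta\le1$ centered in the complex has prior mass at least $c\delta^D$. By (3), $F<3/4$ on such a ball of radius $c/\sqrt n$. Since $d\le m$, this gives (4).

**Case $d>m$.** Take the uniform prior on the sphere of Lemma 3.3(a), and put $v=(3/4-F)_+$. By (3), every great $D$-sphere $\Sigma$ contains a point where $v\ge1/4$. Morrey's inequality with exponent $2D$, on the ball of radius $\rho$ around that point, gives
$$\rho^D\le C\int_\Sigma\big(v^{2D}+\rho^{2D}|\nabla_\Sigma v|^{2D}\big).\tag{5}$$

Average (5) over a uniformly random $\Sigma$. A uniform point $y\in\Sigma$ is distributed according to the prior. Given $y$, the tangent space of $\Sigma$ is a uniform $D$-plane in a space of dimension $d-r\ge d/(r+1)$.

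The function $v$ is differentiable almost everywhere, with $|\nabla v|\le C\sqrt n$. Its gradient vanishes almost everywhere on $\{v=0\}$. Hence
$$\mathbb E\big[|\nabla_\Sigma v(y)|^{2D}\,\big|\,y\big]\le Cd^{-D}|\nabla v(y)|^{2D}\le C\rho^{-2D}\mathbf 1_{v(y)>0}.$$
The average of (5) therefore gives $\rho^D\le C\,\mathbb P(v>0)$, which is (4). ∎

### A.5 Upper Bounds for Merging

**Estimating the teacher.** Let $H$ be the Hellinger distance between the laws of one sample, so that
$$H^2(\theta,\theta')=1-\mathbb E\exp\big(-(f(x|\theta)-f(x|\theta'))^2/8\big).$$
Let $\mathrm{dist}$ denote parameter distance modulo permutations. We claim that
$$c\,\mathrm{dist}\le H\le C\,\mathrm{dist}\qquad\text{on }\mathcal T.\tag{6}$$

The upper bound follows from (2). For the lower bound we may take $d=2r+1$, as in Lemma A.2. Suppose $H/\mathrm{dist}\to0$ along optimally aligned pairs $\theta,\theta'$. By compactness and Lemma A.1, both converge along a subsequence to the same teacher.

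Along a further subsequence, $(f(\cdot|\theta)-f(\cdot|\theta'))/|\theta-\theta'|$ converges pointwise to a derivative of $f$ in a unit parameter direction. Fatou's lemma forces this derivative to vanish, contrary to Lemma A.1(b). This proves (6).

We use the following theorem of Le Cam (1973) and Birgé (2006). Suppose that every Hellinger ball in a family of laws can be covered by $e^{D}$ balls of half its radius, where $D\ge1$. Then some estimator with values in the family satisfies $\mathbb P(nH^2>C_0(D+z))\le e^{-z}$ for all $z\ge0$ and all true laws in the family. The constant $C_0$ is absolute.

By (6), this applies with $D=Cd$. We obtain $\hat\theta\in\mathcal T$ with
$$\mathbb P\big(\mathrm{dist}(\hat\theta,\theta_*)^2>C(d+z)/n\big)\le e^{-z}.\tag{7}$$

Both algorithms below output $E(\hat\theta,Q(\hat W))$ for an equivariant rule $Q$. The output does not depend on the labeling of $\hat\theta$. In the analysis, we may thus assume that $\Delta=\hat\theta-\theta_*$ has norm $\mathrm{dist}(\hat\theta,\theta_*)$.

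By (2), the loss is at most $\varepsilon$ on a ball of constant radius around $E(\theta_*,Q(W^*))$. Call a run *good* if its output lies in this ball. The ball is convex and common to all runs, so good runs merge. By a union bound, it suffices to bound the probability that one run is not good.

**Proof of Theorem 4.3(b).** Take $Q$ from Lemma 2.1. Since $h\ge h^*\ge d-1$, we have $d\le m$. By Lemma 3.1 and uniform continuity on $\mathcal T$, a run is good whenever $|\Delta|\le\delta$, for a constant $\delta>0$. By (7), this fails with probability at most $Ce^{-cn}$. ∎

**Proof of the upper bound in Theorem 4.3(c).** The seed consists of independent vectors $u_0,\dots,u_h\sim N(0,I_d)$. Set
$$t_{c,\pi}(W)=\min_{j<r}\big(u_c\cdot(w_{\pi(j+1)}-w_{\pi(j)})\big)_+.$$
For each $c$, at most one entry is non-zero, and $\sum_\pi t_{c,\pi}=\min_{j\ne l}|u_c\cdot(w_j-w_l)|$.

Fix an $S_r$-map $\Psi:J_h\to Y_{r,m}$, independently of $d$, and put $Q=\Psi(t/\|t\|_1)$. This rule is equivariant, and it is almost surely defined at $W^*$ and $\hat W$.

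Let $R=\max_{c,j}|u_c\cdot(\hat w_j-w_j^*)|$. Then $\|t(\hat W)-t(W^*)\|_1\le4(h+1)R$. Since $\Psi$ is uniformly continuous, there are constants $\Lambda,\delta>0$ such that a run is good whenever
$$|\Delta|\le\delta\quad\text{and}\quad\|t(W^*)\|_1>\Lambda R.$$
Shrink $\delta$ so that $\Lambda\kappa\delta\le1/2$.

Condition on the data, and suppose that $|\Delta|\le\delta$. If the run is not good, there are differences $b_0,\dots,b_h$ of distinct teacher weights such that $\zeta=(u_c\cdot b_c)_c$ satisfies $\|\zeta\|_1\le\Lambda R$. There are boundedly many choices of the $b_c$. Fix one.

Write $u_c=\zeta_cb_c/|b_c|^2+u_c^\perp$, and define $R^\perp$ like $R$ with $u_c^\perp$ in place of $u_c$. Then $R\le\kappa\delta\|\zeta\|_1+R^\perp$, so the event implies
$$\|\zeta\|_1\le2\Lambda R^\perp.$$
The Gaussian vector $\zeta\in\mathbb R^{h+1}$ is independent of $R^\perp$ and has density at most $\kappa^{h+1}$. The event therefore has probability at most
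$$C\,\mathbb E(R^\perp)^{h+1}\le C|\Delta|^{h+1}.$$

Markov's inequality handles the case $|\Delta|>\delta$. In total, a run is not good with probability at most $C\,\mathbb E|\Delta|^{h+1}$. By (7), this is at most $C(d/n)^{(h+1)/2}$. ∎

### A.6 Multi-Layer Networks

The following identifiability statement is in the spirit of Fefferman (1994) and Vlačić & Bölcskei (2021), whose method of tracking poles we use. The absence of biases allows a short proof.

**Lemma A.3.** *Let $g_1,\dots,g_N$ be computed by bias-free tanh networks with $l\ge0$ hidden layers and linear output. If they are non-zero and distinct up to sign, the functions $\tanh g_j$ are linearly independent.*

*Proof.* Restrict to a generic line through the origin and pass to imaginary arguments. This turns tanh into tan. The $g_j$ become real-analytic germs $G_j(t)$ that are non-zero, distinct up to sign, and vanish at $0$.

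We show by induction on $l$ that any non-empty sum $G=\sum_jc_j\tan G_j$, with all $c_j\ne0$, continues analytically along the positive axis up to a first singularity, which is a pole. In particular, $G\ne0$. For $l=0$, the $G_j$ are linear, and the steepest gives the first pole.

For $l\ge1$, merging terms puts each $G_j$ in the form covered by the induction hypothesis. Let $t_0$ be the smallest of their first poles. Then $G$ is meromorphic near $[0,t_0)$, and it suffices to find one pole there.

Let $G_1$ have the largest pole order at $t_0$ and, among those, the largest leading coefficient in modulus. After a sign change, $G_1\to+\infty$ as $t\uparrow t_0$. In the coordinate $u=G_1(t)$, each $G_j$ is a convergent Puiseux series
$$\psi_j(u)=\lambda_ju+\text{lower powers},\qquad|\lambda_j|\le1.$$
The pole of $\tan G_1$ at $u_\nu=\pi(\nu+\frac12)$ can cancel only if $\psi_j(u_\nu)\in\pi(\mathbb Z+\frac12)$ for some $j>1$. There are two cases.

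- **$\psi_j$ is not affine.** Then $\psi_j''$ is eventually non-zero and tends to zero. Three such indices $\nu$ in a window of length $T$ give a second divided difference that is zero or at least $1/(\pi T^3)$ in modulus. Far out, both are impossible by the mean value theorem. As $T$ is arbitrary, these indices have density zero.
- **$\psi_j$ is affine.** Continuing to $t=0$ gives $G_j=\lambda_jG_1$ with $0<|\lambda_j|<1$. Cancellation requires $\lambda_j$ to be rational, with a denominator $b_j\ge2$ dividing $2\nu+1$. This fails whenever $\nu$ is a multiple of all these denominators.

Those multiples have positive density, so some pole survives. ∎

By upward induction, the neurons in each layer of a regular teacher are linearly independent functions.

Suppose a student has zero loss. Then *each teacher neuron equals, up to sign, a student neuron of the same layer*. For the last hidden layer, apply Lemma A.3 to the difference of the outputs. Matched neurons have equal pre-activations up to sign, and every teacher neuron has a non-zero outgoing weight. So the claim passes down one layer at a time.

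In particular, two regular teachers with the same function differ by a signed permutation in each hidden layer.

*Proof of Theorem 5.1(a).*

**The family.** Let $\mathbf 1$ denote an all-ones vector. Let $V\subset\mathbb R^r$ be the subspace fixed by all $s$ swaps, of dimension $r-s$, and put $V_j=V\oplus\mathbb R(e_{2j-1}-e_{2j})$.

In each layer $l\le\ell$ and for each $j\le s$, give neurons $2j-1$ and $2j$ the incoming weights
$$3j\mathbf 1\pm y_{l,j}.$$
Here $y_{1,j}$ ranges over the unit sphere of $\mathbb R^d$, and $y_{l,j}$ over that of $V_j$ for $l\ge2$. If $r$ is odd, the last neuron has weights $3(s+1)\mathbf 1$. In later hidden layers, neuron $j$ has weights $j\mathbf 1$. The output weights are $\mathbf 1$.

All weights are positive and the rows in each layer are distinct. So these teachers are regular, and they form a compact manifold $K$.

Swapping pair $j$ in layer $l$ negates $y_{l,j}$. If $l<\ell$, it also reflects $y_{l+1,j}$ in $V$. It changes nothing else. These swaps generate a free action of $\mathbb Z_2^{s\ell}$ on $K$.

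**Its cohomology.** The quotient is a product of $s$ copies of a tower $Z_\ell$, where
$$Z_1=\mathbb{RP}^{d-1},\qquad Z_l=\mathbb P(\lambda_{l-1}\oplus\mathbb R^{r-s}).$$
Here $\lambda_l$ is the tautological line bundle of $Z_l$. It is associated with the swap in layer $l$. Write $z_l$ for its first Stiefel–Whitney class.

By the projective bundle formula, $H^*(Z_l;\mathbb F_2)$ is free over $H^*(Z_{l-1};\mathbb F_2)$ with basis $1,z_l,\dots,z_l^{r-s}$, and $z_l^{r-s+1}=z_{l-1}z_l^{r-s}$. Thus
$$z_{l-1}^N\ne0\quad\Longrightarrow\quad z_l^{N+r-s}=z_{l-1}^Nz_l^{r-s}\ne0.$$
By induction, $z_\ell^{d-1+(\ell-1)(r-s)}\ne0$. Multiplying over the $s$ towers gives a non-zero monomial of degree $D_\ell>m_\ell-r$.

Let $\bar K$ be the quotient of $K$ by the swaps below layer $\ell$. By the criterion in A.1, $\bar K$ is obstructing at width $m_\ell$ for the swaps of layer $\ell$.

**The marks.** Let $g_i$ and $g_j^*$ be the functions computed by the neurons of layer $\ell$ of the student and the teacher. Choose $\kappa$ so that the $\pm g_j^*$ are $\kappa^{-1}$-separated in $L^2$ throughout $K$, and set
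$$\chi_{ij}=\chi\big(\min_\pm\|g_i\mp g_j^*\|_{L^2}\big).$$

The conclusion of Lemma 3.2 holds for these marks. To see this, suppose first that the loss vanishes on the convex hull of $k$ students, and fix $j$. At each convex combination, $g_i=\pm g_j^*$ for some pair $(i,\pm)$. One pair occurs on a set of coefficients of positive measure, and hence on the whole simplex by analyticity. Since $B<\infty$, compactness extends the conclusion to some positive loss tolerance.

The marks of a continuous learner, and the expected marks of an algorithm with fixed seed, descend to continuous equivariant maps on $\bar K$. Lemma 2.2 gives both assertions, exactly as in Theorem 4.1 and (3). ∎

*Proof of Theorem 5.1(b).* Let $\mathcal G$ be the group of signed $r\times r$ permutation matrices, and let $S$ be the $2r\times r$ matrix that stacks $I$ on $-I$. Each $g\in\mathcal G$ determines a permutation matrix $\tilde g\in S_{2r}$ by $Sg=\tilde gS$.

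Let $X_\ell\subset\mathbb R^{P_\ell}$ be the open set of tuples $(W^{(1)},\dots,W^{(\ell)})$ in which the rows of each matrix are non-zero and distinct up to sign. The group $\mathcal G^\ell$ acts by $W^{(l)}\mapsto g_lW^{(l)}g_{l-1}^{-1}$, with $g_0=I$. The action is free, because the first $g_l\ne I$ moves $W^{(l)}$. Lifting a triangulation of the quotient makes $X_\ell$ a free complex of dimension $P_\ell$.

Let $\mathcal G^\ell$ act on $Y_{2r,m_\ell}$ by $Q\mapsto Q\tilde g_\ell^{-1}$. Since $m_\ell-2r\ge P_\ell$, (F1) and (F2) give an equivariant map $Q_\ell:X_\ell\to Y_{2r,m_\ell}$.

Form $M_\ell,N_\ell$ from $Q_\ell$ as in Section 3, and put $\bar M_\ell=M_\ell S$ and $\bar N_\ell=N_\ell S/2$. By (1) and the oddness of tanh,
$$\bar N_\ell^\top\tanh(\bar M_\ell z)=\tanh z.$$
With $\bar N_0=I$ and $\bar M_L=I$, the student with weight matrices
$$\bar M_\ell W^{(\ell)}\bar N_{\ell-1}^\top,\qquad\ell=1,\dots,L,$$
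therefore computes the teacher's function. It depends continuously on the teacher.

Signed permutations replace $\bar M_\ell$ by $\bar M_\ell g_\ell^{-1}$ and $\bar N_\ell$ by $\bar N_\ell g_\ell^{-1}$, so they leave this student unchanged. Hence it depends only on the teacher's function. ∎
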